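\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}

\title{A Short Proof of Consistency for Sparse Generalized Eigenvector Estimation by Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the consistency theorem of Safo, Ahn, Jeon and Jung for SELP, a linear programming estimator of a sparse generalized eigenvector. A single perturbation inequality shows both that the true vector is feasible and that the error is small in every coordinate. A scalar inequality, summed over the coordinates, then gives the $\ell_1$ and $\ell_2$ bounds. The proof needs no thresholded estimator and no separate cone lemma. It allows a wider range of tuning parameters than the original, and it lowers the two constants from about $25$ to $4$ and $2\sqrt2$. An example shows that these values cannot be improved.
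\end{abstract}

\section{Introduction}\label{sec:intro}

When variables outnumber observations, the directions produced by classical multivariate methods are hard to estimate and hard to read. One remedy is to search, among all vectors that nearly solve the sample estimating equation, for the one with least $\ell_1$ norm. This principle underlies the Dantzig selector \citep{CT07}, direct sparse discriminant analysis \citep{CL11} and the CLIME estimator of a precision matrix \citep{CLL11}. Our subject is the error analysis of its version for eigenvectors.

\subsection{Generalized Eigenvalue Problem}

Given symmetric $p\times p$ matrices $\mathcal M$ and $\Sigma$, with $\mathcal M$ nonnegative definite and $\Sigma$ positive definite, a generalized eigenvector is a nonzero $v$ such that $\mathcal Mv=\lambda\Sigma v$ for some $\lambda$. Principal components and discriminant directions are examples. \citet{SAJJ16} introduced Sparse Estimation via Linear Programming (SELP) for the case of a sparse $v$, and used it for canonical correlation analysis of methylation and gene expression data. Their main theorem, Theorem 2.1 of that paper, bounds the $\ell_1$ and $\ell_2$ errors of the estimator.

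\subsection{Earlier Error Analyses}

The original proof follows the pattern of \citet{CLL11}. It bounds the $\ell_\infty$ error, and then compares both the estimate and the truth with a hard-thresholded copy of the estimate. The closest general result we know is that of \citet[Theorem II.1]{CXW16}, who bound all $\ell_q$ errors of a Dantzig-type estimator of $\Sigma^{-1}b$ for linear processes. Their bound contains the $\ell_\infty$ constant and the interpolation between norms that we use below.

For exactly sparse vectors, thresholding can be replaced by the cone condition \citep{DH01,CT07}. \citet{RT10} use it with a noisy matrix, and \citet[Observation 2.1]{JN26} record the conversion from $\ell_\infty$ to $\ell_q$ error that it yields. Two further ideas are important here. \citet[Proposition 3.1]{BCCHK18} compare sample and population moments uniformly over the $\ell_1$ ball whose radius is the norm of the true parameter. Analyses of the lasso use the fact that $|\hat v_i-v_i|+|v_i|-|\hat v_i|$ vanishes when $v_i=0$; see \citet{BTW07} and \citet[Lemma 1]{L08}.

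This paper makes two contributions. First, we combine the last two ideas into a proof of the SELP theorem that has two displayed steps and relies on none of the cited results. Second, we show that its constants are the best possible. Section~\ref{sec:selp} defines the estimator and states the theorem, Section~\ref{sec:compare} compares the proofs, and Section~\ref{sec:sharp} treats sharpness. Section~\ref{sec:discuss} closes with an extension. Proofs are in the Appendix.

\section{Sparse Estimation by Linear Programming}\label{sec:selp}

Let $M$ and $S$ be estimates of $\mathcal M$ and $\Sigma$ from $n$ observations, and let $M\tilde v=\tilde\lambda S\tilde v$ with $\tilde\lambda>0$. SELP minimizes $\|u\|_1$ subject to $\|M\tilde v-\tilde\lambda Su\|_\infty\le\tau_1$. Dividing the constraint by $\tilde\lambda$ and setting $\tau_n=\tau_1/\tilde\lambda$ gives the form in which \citet{SAJJ16} state their theorem:
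\begin{equation}\label{eq:selp}
\min_u\|u\|_1\quad\text{subject to}\quad\|S(\tilde v-u)\|_\infty\le\tau_n .
\end{equation}
The feasible set is closed and contains $\tilde v$, so a minimizer exists. We write $\hat v$ for any minimizer.

\subsection{Consistency of SELP}

For a matrix $A$, put $\|A\|_{\max}=\max_{i,j}|a_{ij}|$ and $\|A\|_1=\max_j\sum_i|a_{ij}|$. Directly from these definitions,
\[
\|Ax\|_\infty\le\|A\|_{\max}\|x\|_1,\qquad\text{and}\qquad
\|Ax\|_\infty\le\|A\|_1\|x\|_\infty\ \text{ if $A$ is symmetric}.
\]
With $\delta=\sqrt{\log p/n}$, the assumptions of \citet{SAJJ16} on the sample quantities are
\begin{equation}\label{eq:assume}
\|S-\Sigma\|_{\max}\le c_1\delta,\qquad\|S\tilde v-\Sigma v\|_\infty\le c_2\delta .
\end{equation}
The next statement is their theorem with explicit constants.

\begin{thm}\label{thm:main}
Let $v$ have at most $s$ nonzero entries, with $\|v\|_2=1$, and let $\|\Sigma^{-1}\|_1\le M_0$. Suppose that \eqref{eq:assume} holds with probability $1-O(p^{-1})$, and put $c'=c_2+c_1\sqrt s$. Then with probability $1-O(p^{-1})$, for every $\tau_n\ge c'\delta$, every minimizer $\hat v$ of \eqref{eq:selp} satisfies
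\[
\|\hat v-v\|_1\le4\,sM_0\tau_n,\qquad\|\hat v-v\|_2\le2\sqrt2\,\sqrt s\,M_0\tau_n .
\]
\end{thm}

The original statement asks only for constants $c$ and $c'$ depending on $c_1$, $c_2$ and $s$, so it follows with $c=4$. The original proof requires $c'>c_2+c_1s$ and gives the constants $8\sqrt{10}\approx25.3$ and $4\{(4+2\sqrt{10})^{1/2}+\sqrt{10}\}\approx25.5$.

The idea of the proof is that the sample residual $S(\tilde v-u)$ and the population residual $\Sigma(v-u)$ differ by at most $\tau_n$ throughout the ball $\|u\|_1\le\|v\|_1$. At $u=v$ the population residual is zero, so $v$ is feasible. This puts $\hat v$ in the same ball. At $u=\hat v$ the sample residual is small, so the population residual is small too.

\section{Comparison with Existing Proofs}\label{sec:compare}

We know of no written proof of this particular theorem other than the original. A more demanding benchmark is the shorter proof that one obtains from the cone condition, as used by \citet{RT10} and \citet{JN26}. With $h=\hat v-v$ and $T$ the support of $v$, it has four steps.
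\begin{enumerate}
\item Use \eqref{eq:assume} to prove that $v$ is feasible.
\item Use \eqref{eq:assume} again, in a second decomposition, to bound $\|\Sigma h\|_\infty$ and hence $\|h\|_\infty$.
\item Split $\|\hat v\|_1\le\|v\|_1$ over $T$ and $T^c$ to obtain the cone condition $\|h_{T^c}\|_1\le\|h_T\|_1$.
\item Recombine the two parts to get $\|h\|_1\le2\|h_T\|_1\le2s\|h\|_\infty$, and interpolate.
\end{enumerate}
In our proof, steps 1 and 2 are the one inequality \eqref{eq:one} evaluated at two points. Steps 3 and 4 become the line \eqref{eq:two}, which applies the triangle inequality behind the cone condition directly to the quantity to be bounded. Table~\ref{tab:compare} lists the differences.

\begin{table}[ht]
\centering
\caption{What each proof requires.}\label{tab:compare}
\smallskip
\begin{tabular}{l|ccc}
\hline
 & Original & Cone condition & This paper\\
\hline
Perturbation estimates & 2 & 2 & 1\\
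Auxiliary vectors & thresholded $\hat v$ & $h_T$, $h_{T^c}$ & none\\
Norm bounds for those vectors & yes & yes & no\\
Separate case analysis for $\ell_2$ & yes & no & no\\
\hline
\end{tabular}
\end{table}

Most of the original proof is thereby removed. The saving over the cone argument is smaller, since that argument is already short and, done carefully, reaches the same constants. It comes from merging known steps, and we do not claim either of our two inequalities as a new technique.

\section{Sharpness of the Constants}\label{sec:sharp}

The following result shows that the short proof loses nothing. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:sharp}
Fix $s\ge1$ and $c_1,c_2>0$. In Theorem~\ref{thm:main}, neither $4$ nor $2\sqrt2$ can be replaced by a smaller number, even when $\delta$ is arbitrarily small and the minimizer is unique. Moreover, $c_2+c_1\sqrt s$ is the least $c'$ for which the hypotheses guarantee that $v$ is feasible.
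\end{prop}

This is a worst-case statement under \eqref{eq:assume}. A particular sampling model may admit better bounds.

\section{Discussion}\label{sec:discuss}

The consistency of SELP reduces to one comparison of residuals and one scalar inequality. The eigenvalue problem enters only through the vector $S\tilde v$, so the argument applies to any estimate of $\Sigma v$ in its place. As in the original theorem, \eqref{eq:assume} is a hypothesis that must be checked in each application.

The same proof also covers vectors that are only approximately sparse. Let $v$ be arbitrary, assume \eqref{eq:assume} and $\|\Sigma^{-1}\|_1\le M_0$, and take $\tau_n\ge(c_2+c_1\|v\|_1)\delta$. Then \eqref{eq:one} still holds, with $\|v\|_1$ in place of $\sqrt s$. Since $|h_i|\le|\hat v_i|+|v_i|$, the $i$th summand in \eqref{eq:two} is at most $2|v_i|$, as well as at most $4M_0\tau_n$. Hence
\[
\|\hat v-v\|_1\le2D(2M_0\tau_n),\qquad\text{where } D(x)=\sum_i\min(|v_i|,x).
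\]
The corresponding bound of \citet{CXW16}, who use this measure $D$, is $6D(5M_0\tau_n)$.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event \eqref{eq:assume}, and put $h=\hat v-v$ and $t=2M_0\tau_n$. By Cauchy--Schwarz, $\|v\|_1\le\sqrt s$. Thus every $u$ with $\|u\|_1\le\|v\|_1$ satisfies
\begin{equation}\label{eq:one}
\|S(\tilde v-u)-\Sigma(v-u)\|_\infty=\|(S\tilde v-\Sigma v)-(S-\Sigma)u\|_\infty\le c_2\delta+c_1\delta\sqrt s\le\tau_n .
\end{equation}
Taking $u=v$ shows that $v$ is feasible, so $\|\hat v\|_1\le\|v\|_1$. We may therefore take $u=\hat v$, and since $\|S(\tilde v-\hat v)\|_\infty\le\tau_n$, this gives $\|\Sigma h\|_\infty\le2\tau_n$. Hence $\|h\|_\infty\le M_0\|\Sigma h\|_\infty\le t$.

The number $|h_i|+|v_i|-|\hat v_i|$ is zero when $v_i=0$, and it is always at most $2|h_i|\le2t$. Using $\|\hat v\|_1\le\|v\|_1$ once more,
\begin{equation}\label{eq:two}
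\|h\|_1\le\sum_i\bigl(|h_i|+|v_i|-|\hat v_i|\bigr)\le2st,
\qquad\text{so}\qquad\|h\|_2^2\le t\|h\|_1\le2st^2 .
\end{equation}
These are the two claimed bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $p\ge2s$ and $0<\eta<1/2$. With blocks of sizes $s$, $s$ and $p-2s$, define
\[
\Sigma^{-1}=\begin{pmatrix}(1+2\eta)I&-I&0\\-I&(1-\eta)I&0\\0&0&I\end{pmatrix},\quad
v=\frac1{\sqrt s}\begin{pmatrix}\one\\\zero\\\zero\end{pmatrix},\quad
\sigma=\begin{pmatrix}-\one\\\one\\\zero\end{pmatrix},\quad
e=\begin{pmatrix}\one\\\one\\\zero\end{pmatrix}.
\]
The matrix is positive definite because $(1+2\eta)(1-\eta)>1$, and we take $M_0=\|\Sigma^{-1}\|_1=2+2\eta$. Choose the nonrandom data
\[
\tau_n=c'\delta,\qquad S=\Sigma+c_1\delta\,\sigma\sigma\T,\qquad\tilde v=v+\tau_nS^{-1}\sigma .
\]
The matrix $S$ is positive definite, and $v$ and $\tilde v$ are generalized eigenvectors for $\mathcal M=\Sigma vv\T\Sigma$ and $M=S\tilde v\tilde v\T S$. Since $\sigma\T v=-\sqrt s$, we have $S\tilde v-\Sigma v=c_2\delta\sigma$, so \eqref{eq:assume} holds. Also $\|S(\tilde v-v)\|_\infty=c'\delta$, which proves the last assertion of the proposition.

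Put $w=v+2\tau_nS^{-1}\sigma$ and $y=S^{-1}e$. The vector $w$ is feasible, because $S(w-\tilde v)=\tau_n\sigma$. The matrix $S$ is block diagonal with a leading block of size $2s$, so $w$ and $y$ vanish beyond coordinate $2s$. As $\delta\to0$,
\[
S^{-1}\sigma\to\begin{pmatrix}-(2+2\eta)\one\\(2-\eta)\one\\\zero\end{pmatrix},\qquad
y\to\begin{pmatrix}2\eta\one\\-\eta\one\\\zero\end{pmatrix}.
\]
For all small $\delta$, uniformly in $p$, it follows that $w$ has nonnegative entries and that $y$ has sign vector $-\sigma$. If $u$ is feasible and $z=S(u-\tilde v)$, then $\|z\|_\infty\le\tau_n$, and so
\[
\|u\|_1\ge e\T u=e\T\tilde v+y\T z\ge e\T\tilde v+\tau_ny\T\sigma=e\T w=\|w\|_1 .
\]
Equality forces $u_i=0$ for $i>2s$ and $z_i=\tau_n\sigma_i$ for $i\le2s$. By the block structure of $S$, this means $u=w$. Thus $w$ is the unique minimizer, and
\[
\frac{\hat v-v}{M_0\tau_n}=\frac{S^{-1}\sigma}{1+\eta}\longrightarrow2\sigma
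\]
as first $\delta\to0$ and then $\eta\to0$. Finally, $\|2\sigma\|_1=4s$ and $\|2\sigma\|_2=2\sqrt2\,\sqrt s$.
\end{proof}

\end{document}
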